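# Feasibility and the Shape of the Pareto Front under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained multi-objective Bayesian optimization draws each objective and each constraint from its own Gaussian process. The feasible region and the Pareto front are therefore random, yet regret analyses take them as given. We ask which combinations of values such a prior allows one candidate to reach. Let $w_j$ be the expected maximum of the $j$-th function. For independent functions with arbitrary, different kernels, every target in the ellipsoid $\sum_j (y_j/w_j)^2\le 1$ is reached with high probability, up to an additive error. The error depends only on the number of functions and on how much the priors disagree about the location of the maximum. A shared kernel shows that the ellipsoid cannot be enlarged. For stationary priors, the attainable region is also nearly convex: on a homogeneous search space with $q$ functions, the expected Lagrangian duality gap is at most $\sqrt{2\log q}$ prior standard deviations. The proofs rest on two sharp Gaussian inequalities.

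## 1 INTRODUCTION

A drug candidate must do well on several properties and clear thresholds on several others. Before spending an experimental budget, one would like to know whether any candidate is likely to meet all the requirements, and how much each requirement costs. When the properties are modelled by Gaussian processes (GPs), the prior already determines the answers.

Li, Zhang, Liu and Chen (2024) study this model, with a separate GP for every objective and constraint. Their algorithm COMBOO maximizes a nonlinear scalarization over an optimistic feasible region, and declares infeasibility when that region is empty. Their analysis has a feasible case and an infeasible case, and they regard the second as very rare. They do not ask when each case occurs, how large the optimal constrained hypervolume is, or whether the prior produces the nonconvex fronts for which nonlinear scalarizations are designed. The main difficulty is that the kernels differ, so no single geometry on the search space describes all the functions.

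This paper makes three **contributions**.

1. We prove that the attainable values contain an ellipsoid whose semi-axes are the individual expected maxima, up to an additive error. This gives a feasibility criterion in which each constraint uses a share of one unit budget, and an asymptotically sharp lower bound on the constrained hypervolume.

2. For stationary priors, we show that the attainable region is close to a deterministic convex set. This fails without stationarity.

3. We prove two inequalities for arbitrary Gaussian processes. One reduces a Gaussian max–min to ordinary Gaussian maxima. The other says that Fernique's functional is concave in the kernel. To our knowledge both are new.

## 2 RELATED WORK

**Constrained multi-objective optimization.** COMBOO combines the optimistic constraints of Xu et al. (2023) with the hypervolume scalarization of Golovin and Zhang (2020). Zhang (2024) studies how quickly scalarizations cover a given front. These works bound the distance to the optimum, whereas we describe the optimum itself.

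**Random feasibility problems.** With a shared kernel, our feasibility problem is a perceptron model. Wendel (1962) solved the linear kernel, Gordon (1988) gave a general obstruction to feasibility, and Altschuler (2023) proved concentration of the margin. For a shared nonnegative kernel, Neeman (2014) showed that half-spaces are the hardest sets of a given Gaussian measure to hit. This gives a feasibility criterion that is sharper than ours at low thresholds, but it does not cover different kernels. Dębicki et al. (2010) allow different kernels, for a fixed process and thresholds tending to infinity.

**Expected suprema.** The functional in Definition 4.2 is due to Fernique. The subgaussian comparison theorem of van Handel (2025), which builds on work of J. Liu, implies our inequality (3) up to a universal constant. The exact ellipsoid needs the constant 1. Auffinger and Chen (2016) proved a related concavity, in the squared inverse temperature, for the limiting free energy of mixed $p$-spin models. Log-concave decompositions of Gaussian space, which we use for Theorem 3, also appear in the work of Hua, Song and Tudose (2026).

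**Matrix-valued log-concavity.** Our Lemma 1 is an instance of the matrix Brascamp–Lieb inequality of Cordero-Erausquin (2019), which follows work of Raufi. Its curvature computation is the real form of the classical Nakano semipositivity of the Fubini–Study metric. Milman and Xu (2025) prove a related inequality for flat partitions. We include a direct proof.

## 3 PRELIMINARIES

### 3.1 Problem Statement

Write $[a]^+=\max(0,a)$, and let $\mathcal S$ be the probability simplex in $\mathbb R^q$. The search space $\mathcal X$ is finite; Appendix C treats $[0,1]^d$. We collect the $m$ objectives $F$ and the $c$ constraints $G$ into
$$H=(h_1,\dots,h_q)=(F,G),\qquad q=m+c.$$
Unless stated otherwise, the $h_j$ are independent centered GPs with kernels $k_j$ satisfying $k_j(x,x)\le1$.

Given thresholds $\kappa\in\mathbb R^c$, the feasible region is $\mathfrak F=\{x:G(x)\ge\kappa\}$. With the reference point at the prior mean, the optimal constrained hypervolume is
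$$\mathcal{HV}=\operatorname{vol}\{u\in\mathbb R^m_+ : u\le F(x)\text{ for some }x\in\mathfrak F\}.$$

The *margin* of a target $y\in\mathbb R^q$ and the *attainable region* are
$$M(y)=\max_{x\in\mathcal X}\min_{j\le q}\big(h_j(x)-y_j\big),\qquad \mathcal A=\{y:M(y)\ge0\}.$$
Thus $\mathcal{HV}=\operatorname{vol}\{u\ge0:(u,\kappa)\in\mathcal A\}$. For $m=0$, the problem is feasible exactly when $\kappa\in\mathcal A$. The Lagrangian relaxation of the margin is
$$M^*(y)=\min_{\lambda\in\mathcal S}\max_{x}\langle\lambda,H(x)-y\rangle\ \ge\ M(y).$$
It is nonnegative exactly on the convex hull of $\mathcal A$. We call $M^*-M$ the *duality gap*.

### 3.2 Quantities Determined by the Prior

Let $w_j=\mathbb E\max_x h_j(x)$. Let $\mu_j$ be the law of the maximizer of $h_j$, with ties broken uniformly. Put
$$\rho=\max_x\ \mathbb E\max_j\big(h_j(x)-\mathbb Eh_j(x)\big).$$
When all variances are at most 1, we have $\rho\le\sqrt{2\log q}$.

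Our errors are additive, so the results are informative when the $w_j$ are large. For an RBF kernel on $[0,1]^d$ with lengthscale $\ell\to0$, one has $w_j^2\sim2d\log(1/\ell)$. For the kernel $e^{-\|x-x'\|_1/d}$ on $\{0,1\}^d$, $w_j^2$ is of order $d$.

**Definition 3.1** (Disagreement). The *disagreement* of the priors is
$$D=\min_\mu\max_j \mathrm{KL}(\mu\,\|\,\mu_j),$$
where $\mu$ ranges over probability measures on $\mathcal X$.

**Definition 3.2** (Stationarity). We call $H$ *stationary* if it extends to a Gaussian process on a set $\mathcal Y\supseteq\mathcal X$ whose law is invariant under a group $\Gamma$ that acts transitively on $\mathcal Y$, with stabilizers of finite size $s$. The *boundary cost* is
$$B=\log\frac{|\Gamma_{\mathcal X}|}{s|\mathcal X|},\qquad \Gamma_{\mathcal X}=\{t\in\Gamma:t\mathcal X\cap\mathcal X\ne\emptyset\}.$$
The search space is *homogeneous* if $\mathcal X=\mathcal Y$.

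On a homogeneous space, $B=D=0$. Examples include translation-invariant kernels on $\{0,1\}^d$ or on a periodic grid, and the Tanimoto kernel on fingerprints with a fixed number of ones. For translation-invariant kernels on an ordinary $d$-dimensional rectangular grid, $B=\log(|\mathcal X-\mathcal X|/|\mathcal X|)\le d\log2$. A shared kernel has $D=0$, whether or not it is stationary.

## 4 METHOD

The margin is neither convex nor concave in $H$. We first replace it by an ordinary Gaussian maximum, and then bound that maximum one function at a time.

**Scalarization.** We use linear weights that may depend on the candidate but not on the sample.

**Definition 4.1** (Committed scalarization). With minima taken over deterministic weights, let
$$V(y)=\min_{(\lambda_x)\in\mathcal S^{\mathcal X}}\mathbb E\max_x\langle\lambda_x,H(x)-y\rangle,\qquad L(y)=\min_{\lambda\in\mathcal S}\mathbb E\max_x\langle\lambda,H(x)-y\rangle .$$

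Clearly $\mathbb EM\le V\le L$. We will show that the first inequality loses at most $\rho$.

**Superposition.** A *selector* is an $\mathcal X$-valued random variable defined jointly with the process.

**Definition 4.2** (Fernique's functional). For a probability measure $\mu$ on $\mathcal X$ and a centered GP $h$ with kernel $k$, let
$$\Psi_\mu(k)=\sup\{\mathbb E\,h(Z): Z\text{ is a selector with law }\mu\}.$$

An independent selector shows that $\Psi_\mu\ge0$. We will show that $\Psi_\mu^2$ is superadditive. Hence good selectors for separate functions can be merged, provided they have the same law. The quantities $D$ and $B$ pay for giving them the same law.

## 5 THEORETICAL RESULTS

All proofs are in Appendix B.

### 5.1 Results for Arbitrary Kernels

Let $\Delta=\rho+1+2\sqrt{2D}$. If $H$ is stationary, one may instead take $\Delta=\rho+1+\sqrt{2B}$.

**Theorem 1** (Attainable ellipsoid). *For every $\theta\in\mathbb R^q_+$ with $\|\theta\|_2\le1$,*
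$$\mathbb E\max_{x}\min_j\big(h_j(x)-\theta_jw_j\big)\ \ge\ -\Delta .$$

*Remark.* With two functions, one candidate reaches a fraction $1/\sqrt2$ of both expected maxima, up to the additive error. Choosing at random between the two maximizers gives only $1/2$, and only on average.

For the two corollaries, assume that all $w_j>0$, fix $\delta\in(0,1)$, and put $r=\Delta+\sqrt{2\log(1/\delta)}$.

**Corollary 1** (Feasibility criterion). *A target $y$ lies in $\mathcal A$ with probability at least $1-\delta$ whenever*
$$\sum_{j\le q}\Big(\frac{[y_j+r]^+}{w_j}\Big)^2\le1. \tag{1}$$

**Corollary 2** (Constrained hypervolume). *Let $c_m$ be the volume of the positive part of the unit ball in $\mathbb R^m$. Put*
$$a=\sum_{j\le c}\Big(\frac{[\kappa_j]^+}{w_{m+j}}\Big)^2,\qquad \tau=r\Big(\sum_{j\le q}w_j^{-2}\Big)^{1/2}.$$
*If $\tau\le1$, then*
$$\mathbb E\,\mathcal{HV}\ \ge\ (1-\delta)\,c_m\,\big([(1-\tau)^2-a]^+\big)^{m/2}\prod_{i\le m}w_i .$$

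*Remark.* For fixed $m$, $c$ and $a<1$, with $\Delta/\min_jw_j\to0$ and $\delta\to0$ slowly, the bound becomes $(1-o(1))\,c_m(1-a)^{m/2}\prod_iw_i$. A shared kernel attains it (§6.1). In this sense, sharing a kernel is the worst case among priors with small disagreement.

### 5.2 Results under Stationarity

The function $L$ is concave, so $K=\{y:L(y)\ge0\}$ is a deterministic convex set.

**Theorem 2** (Convexity of the front).

*(a) Let $H$ be stationary. Its coordinates may be dependent. For every $y$,*
$$L(y)-\rho-\sqrt{2B}\ \le\ \mathbb EM(y)\ \le\ \mathbb EM^*(y)\ \le\ L(y).$$
*In particular, the expected duality gap is at most $\rho+\sqrt{2B}$.*

*(b) If the coordinates are independent and the space is homogeneous, then $\{(y_1^2,\dots,y_q^2):y\in K,\ y\ge0\}$ is also convex.*

*Remark.* For two independent functions on a homogeneous space, the expected gap is at most $1/\sqrt\pi$. This holds for all invariant kernels and all sizes of the space.

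Part (a) also controls the whole front. Both $M$ and $L$ are 1-Lipschitz in $\|\cdot\|_\infty$. For an integer $R$, apply concentration at the integer points of $[-R,R]^q$. With probability at least $1-\delta$,
$$\sup_{\|y\|_\infty\le R}|M(y)-L(y)|\le\rho+\sqrt{2B}+1+\sqrt{2\log\big(2(2R+1)^q/\delta\big)}.$$

### 5.3 The Underlying Inequalities

**Theorem 3** (Cost of commitment). *For every jointly Gaussian array $(h_j(x))$, with arbitrary means and covariances, and every $y$,*
$$V(y)-\rho\ \le\ \mathbb EM(y)\ \le\ V(y). \tag{2}$$

*Remark.* The error does not grow with $|\mathcal X|$, and the theorem applies to GP posteriors. COMBOO certifies infeasibility by naming one violated constraint for each candidate. That corresponds to taking each $\lambda_x$ at a vertex of $\mathcal S$. With this restriction, (2) is false (§6.3).

**Theorem 4** (Concavity in the kernel). *For every $\mu$, the map $k\mapsto\Psi_\mu(k)$ is concave on positive semidefinite kernels. Consequently,*
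$$\Psi_\mu(k_1+\dots+k_q)^2\ \ge\ \Psi_\mu(k_1)^2+\dots+\Psi_\mu(k_q)^2. \tag{3}$$

*Remark.* Equality holds in (3) for proportional kernels. Taking $k(x,x')=x^\top\Sigma x'$ shows that the squared Wasserstein distance $W_2^2(\mu,\mathcal N(0,\Sigma))$ is convex in $\Sigma$ for every finitely supported $\mu$.

## 6 EXAMPLES

The following examples test the sharpness of the results.

### 6.1 A Shared Kernel

Let all kernels be equal, with expected maximum $w$. For a unit vector $u$, the process $\langle u,H\rangle$ has that same kernel. Taking $u$ proportional to $[y]^+$ gives
$$\mathbb P(y\in\mathcal A)\le \exp\big(-(\|[y]^+\|_2-w)^2/2\big)\qquad\text{when }\|[y]^+\|_2\ge w.$$
So the ellipsoid in Theorem 1 cannot be enlarged by any constant factor.

Let $R=\max_x\|H(x)\|_2$. Chevet's inequality gives $\mathbb ER\le w+\sqrt q$, and $R$ is a 1-Lipschitz function of a standard Gaussian vector. Also $\mathcal{HV}\le c_m([R^2-aw^2]^+)^{m/2}$. Hence Corollary 2 is asymptotically exact as $w\to\infty$ with $m$, $c$ and $a<1$ fixed.

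### 6.2 Priors That Disagree

Split $\mathcal X$ into halves $\mathcal X_1,\mathcal X_2$ of size $n$. For $j=1,2$, let $h_j$ have independent standard values on $\mathcal X_j$. On the other half, let it equal one further standard variable $\xi_j$. Then $w_1=w_2\sim\sqrt{2\log n}$, and the uniform measure gives
$$D\le\tfrac12\log\tfrac{(n+1)^2}{4n}\le\tfrac12\log n.$$

Since $M(0)\le\max(\xi_1,\xi_2)$, the left side of Theorem 1 at $\theta_1=\theta_2=1/\sqrt2$ is at most $-(1-o(1))\sqrt{\log n}$. The coefficient of $\sqrt D$ is therefore optimal within a factor of 2.

Choosing at random between the two maximizers gives $L(0)\ge w_1/2$, while $\mathbb EM(0)\le1$. So without stationarity, $K$ does not describe the attainable region.

### 6.3 Commitment

If $|\mathcal X|=1$ and $H$ is centered, then $V(0)=L(0)=0$ and $\mathbb EM(0)=-\rho$. The term $\rho$ in Theorems 2 and 3 is exact.

Now let all $h_j(x)$ be independent standard variables. Every choice of vertex weights gives expected maximum $w_1$, while uniform weights give $w_1/\sqrt q$. For $q\ge2$, the difference is unbounded as $|\mathcal X|$ grows.

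## 7 CONCLUSION

Up to additive errors, independent GPs whose priors roughly agree on the location of the maximum trade off at least as well as an ellipsoid. Under stationarity, their attainable region is also convex.

One gap remains. At thresholds $\kappa=0$ with bounded disagreement, criterion (1) requires $\sum_jw_j^{-2}\lesssim1/\log c$. For the linear kernel on the sphere, Wendel's formula places the transition at $\sum_jw_j^{-2}\sim2$. We do not know whether the logarithm can be removed when the kernels differ.

## A SUPPLEMENTAL FACTS

Let $\gamma$ be the standard Gaussian measure. A centered Gaussian array with variances at most 1 can be written as $\Phi z$, where $z\sim\gamma$ and $\Phi$ is injective with rows of norm at most 1. Facts 1 and 2 concern such arrays.

**Fact 1** (Concentration). If $\varphi$ is 1-Lipschitz in $\|\cdot\|_\infty$, then $\operatorname{Var}\varphi(H)\le1$. Each one-sided deviation of size $t$ from the mean has probability at most $e^{-t^2/2}$.

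**Fact 2** (Talagrand, 1996). We have $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. Hence an array $H'$ whose law has relative entropy at most $D$ with respect to that of $H$ can be coupled with $H$ so that $\mathbb E\|H-H'\|_\infty^2\le2D$. Variables defined jointly with $H'$ carry over to the coupling.

**Fact 3** (Hargé, 2004). Let $\nu$ be a probability measure with mean $\bar z$ and a log-concave density with respect to $\gamma$. Then $\int\varphi(z-\bar z)\,d\nu\le\int\varphi\,d\gamma$ for every convex $\varphi$.

**Fact 4** (Kantorovich duality).
$$\Psi_\mu(k)=\inf_{b\in\mathbb R^{\mathcal X}}\big\{\mathbb E\max_x(h(x)+b_x)-\langle\mu,b\rangle\big\}.$$

## B PROOFS FOR FINITE SEARCH SPACE

### B.1 Proof of Theorem 3

The upper bound holds because a minimum is at most an average. For the lower bound, absorb $y$ into the means and write $H$ as an affine function of $z\sim\gamma$.

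Fix $\beta>0$. Let $(\lambda_x)$ minimize the smooth function
$$\beta^{-1}\,\mathbb E\log\sum_x e^{\beta\langle\lambda_x,H(x)\rangle}$$
over the compact set $\mathcal S^{\mathcal X}$. Define
$$\pi_x=\frac{e^{\beta\langle\lambda_x,H(x)\rangle}}{\sum_{x'}e^{\beta\langle\lambda_{x'},H(x')\rangle}},\qquad p_x=\mathbb E\pi_x>0,\qquad v_x=\frac{\mathbb E[\pi_xH(x)]}{p_x}.$$
The gradient in $\lambda_x$ is $p_xv_x$. First-order optimality on the simplex therefore gives
$$\langle\lambda_x,v_x\rangle=\min_jv_{x,j}.$$

The function $\log\pi_x$ is an affine function of $z$ minus a convex one. So Fact 3 applies to $\nu_x=\pi_x\gamma/p_x$, under which $H(x)$ has mean $v_x$. Together with the symmetry of $\gamma$, it gives
$$\mathbb E_{\nu_x}\max_j\big(v_{x,j}-h_j(x)\big)\le\rho.$$
It follows that
$$
\begin{aligned}
\mathbb E\max_x\min_jh_j(x)&\ge\sum_xp_x\,\mathbb E_{\nu_x}\min_jh_j(x)\\
&\ge\sum_xp_x\min_jv_{x,j}-\rho\\
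&=\mathbb E\sum_x\pi_x\langle\lambda_x,H(x)\rangle-\rho .
\end{aligned}
$$
A softmax average is at least the maximum minus $\beta^{-1}\log|\mathcal X|$. So the last line is at least $V-\rho-\beta^{-1}\log|\mathcal X|$. Let $\beta\to\infty$. □

### B.2 Proof of Theorem 4

We begin with a Poincaré inequality for softmax weights.

Fix $\phi_1,\dots,\phi_n,b\in\mathbb R^{\mathcal X}$. For $z\in\mathbb R^n$, let $\pi=\pi(z)$ be the probability measure on $\mathcal X$ proportional to $\exp(b+\sum_lz_l\phi_l)$. For $u\in\mathbb R^{\mathcal X}$, write $\bar u=u-\sum_x\pi_xu(x)$.

The form $\operatorname{Cov}_\pi$ is an inner product on $E=\mathbb R^{\mathcal X}/\mathbb R\mathbf 1$. For maps $u,v:\mathbb R^n\to E$, define
$$(u,v)=\int\operatorname{Cov}_{\pi(z)}\big(u(z),v(z)\big)\,d\gamma(z),\qquad \|u\|^2=(u,u),\qquad\|\nabla u\|^2=\sum_l\|\partial_lu\|^2 .$$

**Lemma 1.** *If an affine map $\psi:\mathbb R^n\to E$ is orthogonal to all constant maps, then $\|\psi\|\le\|\nabla\psi\|$.*

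*Proof.* **Step 1: commutation.** We have $\partial_l\pi_x=\pi_x\bar\phi_l(x)$. For fixed vectors $u,v$, this gives
$$\partial_l\operatorname{Cov}_\pi(u,v)=\operatorname{Cov}_\pi(J_lu,v),\qquad J_lu=\bar\phi_l\,\bar u ,$$
where the product is pointwise on $\mathcal X$. Gaussian integration by parts shows that the formal adjoint of $\partial_l$ is
$$\partial_l^*=z_l-\partial_l-J_l.$$
For a fixed vector $u$, we have $\partial_i\bar u=-\operatorname{Cov}_\pi(\phi_i,u)$. Hence
$$(\partial_i\partial_l^*-\partial_l^*\partial_i)u=\delta_{il}u+\operatorname{Cov}_\pi(\phi_i,\phi_l)\,\bar u+\operatorname{Cov}_\pi(\phi_i,u)\,\bar\phi_l . \tag{4}$$

**Step 2: curvature.** Let $\mathcal L=\sum_l\partial_l^*\partial_l$. Take $v$ smooth and compactly supported, and put $v_l=\partial_lv$. By (4),
$$\|\mathcal Lv\|^2=\sum_{i,l}(\partial_i\partial_l^*v_l,v_i)=\sum_{i,l}\|\partial_i\partial_lv\|^2+\|\nabla v\|^2+\int\mathcal R\,d\gamma,$$
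where
$$\mathcal R=\sum_{i,l}\big[\operatorname{Cov}_\pi(\phi_i,\phi_l)\operatorname{Cov}_\pi(v_l,v_i)+\operatorname{Cov}_\pi(\phi_i,v_l)\operatorname{Cov}_\pi(\phi_l,v_i)\big].$$
Set $A(x,x')=\sum_l\bar\phi_l(x)\bar v_l(x')$. Then
$$
\begin{aligned}
\mathcal R&=\sum_{x,x'}\pi_x\pi_{x'}\big[A(x,x')^2+A(x,x')A(x',x)\big]\\
&=\tfrac12\sum_{x,x'}\pi_x\pi_{x'}\big[A(x,x')+A(x',x)\big]^2\ge0 .
\end{aligned}
$$
Thus $\|\nabla v\|\le\|\mathcal Lv\|$, and
$$(\psi,\mathcal Lv)=\sum_l(\partial_l\psi,\partial_lv)\le\|\nabla\psi\|\,\|\mathcal Lv\|. \tag{5}$$

**Step 3: density.** Suppose that $u$ has finite norm and is orthogonal to every such $\mathcal Lv$. The weight is smooth and positive definite, so $\mathcal Lu=0$ in distributions. The operator has smooth coefficients, and its principal part is minus the Laplacian. Elliptic regularity shows that $u$ is smooth.

For a smooth, compactly supported scalar function $\chi$,
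$$0=(\mathcal Lu,\chi^2u)=\|\nabla(\chi u)\|^2-\big\||\nabla\chi|\,u\big\|^2 .$$
Take $\chi=1$ on growing balls, with $\sup|\nabla\chi|\to0$. This forces $\nabla u=0$, so $u$ is a constant map.

Therefore $\psi$ lies in the closure of the maps $\mathcal Lv$. Let $\mathcal Lv\to\psi$ in (5). □

*Proof of Theorem 4.* Restrict $\mathcal X$ to the support of $\mu$, and define
$$U(k)=\inf_b\Big\{\mathbb E\log\sum_xe^{h(x)+b_x}-\langle\mu,b\rangle\Big\}.$$
By Fact 4, $\Psi_\mu\le U\le\Psi_\mu+\log|\mathcal X|$. Since $\Psi_\mu(\beta^2k)=\beta\Psi_\mu(k)$, we get $\Psi_\mu(k)=\lim_{\beta\to\infty}U(\beta^2k)/\beta$. It suffices to prove that $U$ is concave.

The function $U$ is continuous, because $|U(k)-U(k')|\le\mathbb E\|(k^{1/2}-k'^{1/2})z\|_\infty$. We may therefore work with positive definite $k$.

The infimum is attained. Indeed, the objective is unchanged by adding a constant to $b$, and it is at least $(\min_x\mu_x)(\max b-\min b)$. Let $b$ be a minimizer at $k$.

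Fix a symmetric direction $k'$, and put $\Phi=k^{1/2}$ and $Q=\Phi^{-1}k'\Phi^{-1}$. Use the setting of Lemma 1 with $\phi_l=\Phi e_l$. By orthogonal projection, choose $b'$ so that
$$\psi(z)=\tfrac12\Phi Qz+b'$$
is orthogonal to the constant maps. For small $t$, let
$$P(t)=\mathbb E\log\sum_x\exp\Big(\big(\Phi(I+tQ)^{1/2}z+b+tb'\big)_x\Big)-\langle\mu,b+tb'\rangle .$$
Then $P(t)\ge U(k+tk')$, with equality at $t=0$. Differentiating twice gives
$$P''(0)=\|\psi\|^2-\tfrac14\mathbb E\langle\pi,\Phi Q^2z\rangle.$$
Integration by parts and cyclicity of the trace give
$$\mathbb E\langle\pi,\Phi Q^2z\rangle=\sum_l\mathbb E\operatorname{Cov}_\pi(\Phi e_l,\Phi Q^2e_l)=\sum_l\mathbb E\operatorname{Var}_\pi(\Phi Qe_l)=4\|\nabla\psi\|^2 .$$
So $P''(0)\le0$ by Lemma 1.

Suppose that $U$ fell below its chord on a segment parametrized by $t\in[0,1]$. For small $\varepsilon>0$, the function $U-\text{chord}+\varepsilon t(1-t)$ would have an interior minimum. The function $P$ built at that point would then have second derivative at least $2\varepsilon$, a contradiction. Hence $U$ and $\Psi_\mu$ are concave.

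Finally, for positive $\theta_j$ with $\sum_j\theta_j^2=1$, concavity and scaling give
$$\Psi_\mu\Big(\sum_jk_j\Big)\ge\sum_j\theta_j^2\,\Psi_\mu(k_j/\theta_j^2)=\sum_j\theta_j\Psi_\mu(k_j). \tag{6}$$
The inequality between the outer terms extends to all $\theta\ge0$ with $\|\theta\|_2\le1$. Optimizing over $\theta$ gives (3). □

### B.3 Proof of Theorem 1

Two lemmas change the law of a selector at a small cost.

**Lemma 2.** *If $\mathrm{KL}(\mu\|\mu_j)\le D<\infty$, then $h_j$ has a selector $Z$ with law $\mu$ and $\|h_j(Z)-w_j\|_{L^2}\le1+2\sqrt{2D}$.*

*Proof.* Draw $Z\sim\mu$. Then draw $h'$ from the law of $h_j$ conditioned on its maximizer being $Z$. By the data-processing inequality, the relative entropy of $h'$ with respect to $h_j$ is at most $D$. Couple the two by Fact 2. Since $Z$ maximizes $h'$,
$$0\le\max_xh_j(x)-h_j(Z)\le2\|h_j-h'\|_\infty .$$
Fact 1 gives $\|\max_xh_j(x)-w_j\|_{L^2}\le1$. Apply the triangle inequality. □

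**Lemma 3.** *Let $H$ be stationary, with a selector $Z_0$. There exist a copy of $H$, a uniform selector $Z$, and a vector $Y$ independent of $Z$, such that $Y$ has the law of $H(Z_0)$ and $\mathbb E\|H(Z)-Y\|_\infty^2\le2B$.*

*Proof.* Extend $H$ to the finite set $\Gamma_{\mathcal X}\mathcal X$. Draw $Z$ uniformly from $\mathcal X$, independently of $(H,Z_0)$. Draw $t$ uniformly from the $s$ group elements with $tZ=Z_0$. Put $H'(x)=H(tx)$ for $x\in\mathcal X$. Then $Y=H'(Z)=H(Z_0)$ is independent of $Z$.

Given $(H,Z_0)$, the element $t$ lies in $\Gamma_{\mathcal X}$ and takes each value with probability at most $1/(s|\mathcal X|)$. By invariance, the law of $H'$ is at most $e^B$ times the law of $H$ on $\mathcal X$. Its relative entropy is therefore at most $B$, and Fact 2 supplies the required copy of $H$. □

*Proof of Theorem 1.* We may assume $\Delta<\infty$. Put $\eta=\Delta-\rho$. There is a measure $\mu$ such that each $h_j$ has a selector $Z_j\sim\mu$ with
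$$\|h_j(Z_j)-w_j\|_{L^2}\le\eta.$$
In general this follows from Lemma 2. In the stationary case it follows from Lemma 3, applied to $h_j$ and its maximizer, together with Fact 1.

On the support of $\mu$, let $e_j(x)=\mathbb E[h_j(x)\mid Z_j=x]-w_j$. Jensen's inequality gives $\sum_x\mu_xe_j(x)^2\le\eta^2$.

Put $y_j=\theta_jw_j$, and fix any weights $(\lambda_x)$. The processes $x\mapsto\lambda_{x,j}h_j(x)$ are independent. Call their kernels $\tilde k_j$. Using the selector $Z_j$,
$$\Psi_\mu(\tilde k_j)\ge\sum_x\mu_x\lambda_{x,j}\big(w_j+e_j(x)\big).$$
Hence, by (6) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbb E\max_x\langle\lambda_x,H(x)-y\rangle&\ge\Psi_\mu\Big(\sum_j\tilde k_j\Big)-\sum_x\mu_x\langle\lambda_x,y\rangle\\
&\ge\sum_x\mu_x\sum_j\lambda_{x,j}\theta_je_j(x)\\
&\ge-\sum_x\mu_x\Big(\sum_j\theta_j^2e_j(x)^2\Big)^{1/2}\ \ge\ -\eta .
\end{aligned}
$$
So $V(y)\ge-\eta$. Theorem 3 gives $\mathbb EM(y)\ge-\Delta$. □

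### B.4 Proof of Theorem 2

**(a)** Only the first inequality needs proof. The set
$$C=\{\mathbb EH(Z_0):Z_0\text{ a selector}\}$$
is bounded, and it is convex because selectors can be mixed. Its support function is $W(\lambda)=\mathbb E\max_x\langle\lambda,H(x)\rangle$. By the minimax theorem,
$$L(y)=\sup_{v\in C}\min_j(v_j-y_j).$$

Fix $v=\mathbb EH(Z_0)$, and take $Z$ and $Y$ from Lemma 3. For any weights $(\lambda_x)$, the independence of $Y$ and $Z$ gives
$$
\begin{aligned}
\mathbb E\max_x\langle\lambda_x,H(x)-y\rangle&\ge\mathbb E\langle\lambda_Z,Y-y\rangle-\sqrt{2B}\\
&=\langle\mathbb E\lambda_Z,v-y\rangle-\sqrt{2B}\\
&\ge\min_j(v_j-y_j)-\sqrt{2B}.
\end{aligned}
$$
Thus $V\ge L-\sqrt{2B}$. Apply Theorem 3.

**(b)** On a homogeneous space, the maximizer of $\langle\lambda,H\rangle$ is uniform. Hence $W(\lambda)=\Psi_\mu(\sum_j\lambda_j^2k_j)$ for the uniform measure $\mu$. Also, $y\in K$ exactly when $\langle\lambda,y\rangle\le W(\lambda)$ for all $\lambda\ge0$.

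Take nonnegative $y,y'\in K$ and $\alpha\in[0,1]$. Put $y''_j=(\alpha y_j^2+(1-\alpha)y_j'^2)^{1/2}$. Given $\lambda\ge0$, the equality case of Cauchy–Schwarz provides $u,u'\ge0$ with
$$u_j^2+u_j'^2=\lambda_j^2,\qquad \sqrt\alpha\,u_jy_j+\sqrt{1-\alpha}\,u'_jy'_j=\lambda_jy''_j .$$
By (6),
$$W(\lambda)\ge\sqrt\alpha\,W(u)+\sqrt{1-\alpha}\,W(u')\ge\langle\lambda,y''\rangle.$$
So $y''\in K$. □

### B.5 Proofs of Corollaries 1 and 2

Suppose that (1) holds, and take $\theta_j=[y_j+r]^+/w_j$. Then $\theta_jw_j\ge y_j+r$, so Theorem 1 gives
$$\mathbb EM(y)\ge r-\Delta=\sqrt{2\log(1/\delta)}.$$
Fact 1 gives $\mathbb P(M(y)<0)\le\delta$. This proves Corollary 1.

By the triangle inequality, $y=(u,\kappa)$ satisfies (1) whenever $u\ge0$ and
$$\sum_{i\le m}(u_i/w_i)^2+a\le(1-\tau)^2.$$
This set of $u$ has volume $c_m([(1-\tau)^2-a]^+)^{m/2}\prod_iw_i$. Since $\mathbb E\,\mathcal{HV}=\int_{u\ge0}\mathbb P((u,\kappa)\in\mathcal A)\,du$, Corollary 2 follows. □

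## C PROOFS FOR CONTINUOUS AND COMPACT SEARCH SPACE

**Proposition 1.** *Let $H$ be translation invariant on $\mathbb R^d$ with continuous paths, and let $\mathcal X=[0,1]^d$. Theorem 1 in its stationary form, Theorem 2(a), and both corollaries hold with $B=d\log2$.*

*Proof.* The dyadic grid $\mathcal X_n$ of mesh $2^{-n}$ has boundary cost at most $d\log2$, and it has the same $\rho$ as the cube. Let
$$\omega_n=\sup\{\|H(x)-H(x')\|_\infty:x,x'\in[0,1]^d,\ \|x-x'\|_\infty\le2^{-n}\}.$$
The supremum norm of a continuous GP on a compact set is integrable, so $\mathbb E\omega_n\to0$ by dominated convergence.

Replacing the cube by $\mathcal X_n$ changes each of $w_j$, $\mathbb EM(y)$, $\mathbb EM^*(y)$ and $L(y)$ by at most $\mathbb E\omega_n$. Since $M$ is 1-Lipschitz in $y$, both theorems pass to the limit. So does the tail bound for $M(y)$, and §B.5 applies unchanged. □
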